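# On the limits of estimating the buffer zone in double autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed buffered double autoregressive (BDAR) model, the quasi-maximum likelihood estimator (QMLE) has the same convergence rates as in an ordinary threshold model. This paper studies how far that theory extends to weak threshold effects near the boundary of stationarity, with Gaussian innovations. Two first-order families with symmetric buffer zones are constructed, with persistence parameter $N=n^\beta$, $0<\beta<1/2$. Let $q$ be the probability of the buffer zone and $\delta$ the standardized threshold effect, with $n\delta^2$ of order $\log n$. In both families there is a sharp transition at $qn\delta^2=2\log N$. Below it, no method can guarantee to classify the observations in the buffer zone better than a coin toss, and the minimax error for $q$ has order $1/\log n$. Above it, the minimax error is $n^{-\beta+o(1)}$, which the QMLE of $(\delta,q)$ attains. Below one quarter of the critical value, this QMLE converges to an explicit wrong limit, although a consistent estimator exists. Over stable BDAR models of fixed order with bounded parameters, bounded fourth moments and conditional variances at least $1/n$, the minimax average loss in fitting the conditional distributions has exact order $(\log n)/n$.

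*Some key words:* Buffered threshold model; Double autoregressive model; Minimax lower bound; Phase transition.

## 1 Introduction

A buffer zone makes the present regime depend on the last informative signal, however old that signal is. Consider a warning lamp on a swaying bridge. It turns red when the deck passes a mark on the left, turns green when the deck passes a mark on the right, and otherwise keeps its colour. After a gust the swaying dies down, and the side of the last large swing fixes the colour for the whole calm period. If the marks are moved slightly, the last large swing may fall on the other side. Thus two almost identical buffer zones can produce unrelated regimes. A single threshold cannot do this, because moving it slightly reclassifies only the observations near it.

Buffered autoregression was developed by Zhu, Yu and Li (2014) and Li, Guan, Li and Yu (2015). Liu (2018) combined it with the double autoregressive (DAR) model of Ling (2004, 2007). For a fixed model satisfying moment, ergodicity and discontinuity conditions, Liu obtained $n$-consistent thresholds and $\sqrt n$-consistent coefficients. These are the rates found by Chan (1993) without a buffer. Similarly, the likelihood ratio statistic of Zhu et al. (2014) has a proper limit under a fixed null model. Later work treats unit roots (Wang and Li, 2020) and counts (Ma, Li and Tong, 2025).

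More is known about a single threshold. Chan and Kutoyants (2012) studied its efficient estimation. For a small threshold effect $\delta$, Hansen (2000) obtained the error rate $(n\delta^2)^{-1}$. Brutsche, Hahn and Rohde (2026) proved minimax rates for a null-recurrent diffusion, and Chen and Stengos (2026) allowed small effects together with a nearly integrated threshold variable. None of these results involves a rate that jumps when the effect is multiplied by a constant.

This paper proves that such a jump occurs for a buffer zone. The examples are Gaussian first-order models with symmetric buffer zones and $n\delta^2=O(\log n)$. They can approach any boundary point of the DAR(1) stationarity region except the positive unit root. In each, a one-parameter family of buffer zones contains polynomially many nearly orthogonal regime sequences. We locate the resulting transition exactly and find the limit of the QMLE on both sides. We also show that the worst-case cost over a broad class of Gaussian BDAR models is a factor of exact order $\log n$. To our knowledge, neither phenomenon has been described for buffered models. The results do not contradict Liu's fixed-parameter theorems, but they limit any uniform version of them.

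Several ideas are borrowed. The storage of past extremes by relays is classical in hysteresis theory (Mayergoyz, 1991), and Koiran and Sontag (1998) showed that feedback lets the complexity of a classifier grow with the input length. Abrupt transitions for nearly orthogonal signals are familiar from communication theory (Ziv and Zakai, 1969) and from all-or-nothing results (Niles-Weed and Zadik, 2020). We use the truncated second moment method (Ingster and Suslina, 2003), and the upper bound in Theorem 4 follows the affinity argument of Barron and Cover (1991). The main work here is to show that a self-excited buffer generates such signals, and to count them.

Section 2 constructs the models. Section 3 gives the lower bounds, the behaviour of the QMLE and a consequence for model selection. The proofs are in the Appendix.

## 2 Buffered double autoregressive models near the stationarity boundary

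The BDAR($p$) model is

$$
y_t=\phi_{k0}+\sum_{j=1}^p\phi_{kj}y_{t-j}+\varepsilon_t\Big(\alpha_{k0}+\sum_{j=1}^p\alpha_{kj}y_{t-j}^2\Big)^{1/2},\qquad k=2-R_t, \tag{2.1}
$$

where $R_t=1$ if $y_{t-d}\le r_L$, $R_t=0$ if $y_{t-d}>r_U$, and $R_t=R_{t-1}$ otherwise. Throughout, $\varepsilon_t$ is standard normal and independent of the past. One of Liu's sufficient conditions for geometric ergodicity is

$$
\Big(\sum_{j=1}^p\max_k|\phi_{kj}|\Big)^2+\sum_{j=1}^p\max_k\alpha_{kj}<1. \tag{2.2}
$$

Fix $0<\beta<1/2$ and put $N=n^\beta$. We start from the reference process

$$
y_t=\phi y_{t-1}+\varepsilon_t\sqrt{h_t},\qquad h_t=\omega+\alpha y_{t-1}^2. \tag{2.3}
$$

Its parameters, and a weight $w_t$, follow one of two designs.

**Design A.** $\phi=-(1-N^{-2})^{1/2}$, $\omega=N^{-2}$, $\alpha=0$ and $w_t=1$.

**Design B.** $\omega=1$, $E|\phi+\sqrt\alpha\,\varepsilon_t|^{1/N}=1$, $(\phi,\alpha)\to(\phi_*,\alpha_*)$ with $\alpha_*>0$, and $w_t=\sqrt\alpha\,y_{t-1}/\sqrt{h_t}$.

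The boundary of the stationarity region of (2.3) is $E\log|\phi+\sqrt\alpha\,\varepsilon_t|=0$. Design A approaches its point $(-1,0)$. Design B can approach any point with $\alpha_*>0$: multiply $(\phi_*,\sqrt{\alpha_*})$ by $(E|\phi_*+\sqrt{\alpha_*}\,\varepsilon_t|^{1/N})^{-N}$.

Let $\pi$ be the stationary law of (2.3), which is $N(0,1)$ in Design A. Define $r(q)$ by $\pi[-r(q),r(q)]=q$. Fix $0<\bar q<1$ and put $b=r(\bar q)$. Liu's search between the 10th and 90th percentiles corresponds to $\bar q=0.8$.

For $0\le q\le\bar q$, let $S_t(q)=2R_t-1$, computed with $d=1$, $r_U=-r_L=r(q)$ and $R_0=1$. Our model is

$$
y_t=\phi y_{t-1}+\sqrt{h_t}\,\{\delta w_tS_t(q)+\varepsilon_t\}. \tag{2.4}
$$

This is a BDAR(1) model. Its regimes differ in the intercept in Design A and in the slope in Design B. Let $P_q$ be the law of $(y_0,\dots,y_n)$ when $y_0\sim\pi$, and let $P_*$ be that law when $\delta=0$.

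**Assumption 1.** Design A or B holds, and $\lambda=\sqrt n\,\delta\ge0$ satisfies $\lambda^2/\log N\to\kappa\in[0,\infty)$.

**Theorem 1.** *Under Assumption 1, for large $n$ and all $q\in[0,\bar q]$, the chain $(y_t,R_{t+1})$ defined by (2.4) is geometrically ergodic. The total variation distance between $P_q$ and the law of $(y_0,\dots,y_n)$ under the stationary solution tends to zero, uniformly in $q$.*

Hence the results below also hold for stationary data. Design A satisfies (2.2). In that design, $y_t$ differs from a standard normal variable by at most $\delta/\{N(1-|\phi|)\}\le2N\delta\to0$, so all its moments stay bounded. Liu also takes the variance coefficients to be positive and different across regimes. Adding $kn^{-10}$ to $\alpha_{k1}$ achieves this and changes $P_q$ by $o(1)$ in total variation.

## 3 The QML estimator and minimax lower bounds

### 3.1 Estimation procedure

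For sequences $a=(a_t)_{t=1}^n$ and $a'$, write

$$
\langle a,a'\rangle=\frac1n\sum_{t=1}^na_ta_t',\qquad \|a\|^2=\langle a,a\rangle,\qquad X(a)=\frac1{\sqrt n}\sum_{t=1}^na_t\frac{y_t-\phi y_{t-1}}{\sqrt{h_t}}.
$$

Split $f_t(q)=w_tS_t(q)$ into a buffered part and a memoryless part:

$$
g_t(q)=f_t(q)\,1\{-r(q)<y_{t-1}\le r(q)\},\qquad m_t(q)=f_t(q)-g_t(q).
$$

We consider three estimators. The first two treat $(\phi,\omega,\alpha)$ as known.

- The *QMLE of $(\delta,q)$* in (2.4) takes $\hat q$ to maximize $|X(f(q))|$ over $[0,\bar q]$, and sets $\sqrt n\,\hat\delta=X(f(\hat q))/\|w\|^2$.
- The *memoryless estimator* $\check q$ maximizes $|X(m(q))|/\sqrt{1-q}$ over $[0,\bar q]$.
- The *full QMLE* $\hat\theta$ maximizes the conditional Gaussian likelihood of (2.1) over all parameters, including $R_0\in\{0,1\}$. For fixed $p$ and $b$, its parameter space $\Theta_n$ is

$$
1\le d\le p,\quad -b\le r_L\le r_U\le b,\quad |\phi_{kj}|\le2,\quad 0\le\alpha_{kj}\le2,\quad \alpha_{k0}\ge1/n.
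$$

### 3.2 Asymptotic results

Let $Q_q$ be obtained from $P_q$ by replacing $f_t(q)$ with $m_t(q)$. It is a Markov threshold model with three regimes, and it has no buffering.

**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda\to\infty$, $0<q_0<\bar q$ and $\kappa q_0<2$. Put $I_n=[q_0,q_0+2\lambda^{-2}]$. The following statements hold even if every parameter except $q$ is known.*

*(i) Some mixture of the laws $P_q$, $q\in I_n$, is at total variation distance $o(1)$ from $Q_{q_0}$.*

*(ii) Every estimator $\tilde q$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{q\in I_n}P_q\big(|\tilde q-q|\ge\lambda^{-2}/3\big)\ge1/4.
$$

*(iii) For any estimator of $R_1,\dots,R_n$, let $F$ be its proportion of correct answers among the times at which $y_{t-1}$ lies in the buffer zone. Then $\sup_{q\in I_n}P_q(|F-1/2|\le\eta)\to1$ for every $\eta>0$.*

Thus the threshold effect can be highly significant while the buffering itself is undetectable. The next theorem shows that both the constant 2 and the rate $\lambda^{-2}$ are exact.

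**Theorem 3.** *Suppose that Assumption 1 holds and the data follow $P_{q_n}$, where $q_n\to q_0\in[0,\bar q)$.*

*(i) If $\kappa q_0>2$, then $\hat q-q_n=O_p(n^{-\beta+\gamma})$ for every $\gamma>0$, and the proportion of times with $S_t(\hat q)\ne S_t(q_n)$ tends to zero in probability. The exponent $\beta$ cannot be improved, because $\|P_q-P_{q'}\|_{TV}\to0$ whenever $|q-q'|\le n^{-\beta-\gamma}$.*

*(ii) If $\kappa q_0<2$, then, with $1/0=\infty$,*

$$
\hat q\ \xrightarrow{p}\ q^*=\min\Big\{\bar q,\ \max\Big(q_0,\frac1{2\kappa}\Big)\Big\},\qquad
\frac{\sqrt n\,(|\hat\delta|-\delta)}{\sqrt{\log N}}\ \xrightarrow{p}\ \sqrt{2q^*}-q^*\sqrt\kappa>0.
$$

*(iii) If $\lambda\to\infty$, then $\check q-q_n=O_p(\lambda^{-2})$.*

For $\kappa>0$ and $0<q_0<\bar q$, there are therefore three phases. In Design A the same rates apply to the threshold $r(q)$.

| Signal | Minimax error for $q$ | Regimes inside the buffer | QMLE $\hat q$ |
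|---|---|---|---|
| $\kappa q_0<1/2$ | $1/\log n$ | not recoverable | inconsistent, too wide |
| $1/2\le\kappa q_0<2$ | $1/\log n$ | not recoverable | consistent |
| $\kappa q_0>2$ | $n^{-\beta+o(1)}$ | recoverable | optimal exponent |

The critical case $\kappa q_0=2$ is not treated.

We now turn to general order, with all parameters unknown. Let $\mathcal M_n$ consist of the strictly stationary models in $\Theta_n$ that satisfy (2.2) and $Ey_t^4\le4$. Let $\mu_t$ and $h_t$ be the true conditional mean and variance. For estimates $\tilde\mu_t$ and $\tilde h_t$ based on the whole sample, define

$$
D_n=\sum_{t=1}^n\Bigg\{\frac{2(\tilde\mu_t-\mu_t)^2}{\tilde h_t+h_t}+4\log\frac{\tilde h_t+h_t}{2(\tilde h_th_t)^{1/2}}\Bigg\}.
$$

Each term is $-8$ times the logarithm of the Hellinger affinity of the two normal laws. When the variances agree, $D_n$ is the sum of squared standardized errors. In a regular parametric model, maximum likelihood gives $D_n=O_p(1)$.

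**Theorem 4.** *Fix $p\ge1$ and $b>0$.*

*(i) For every estimator and every $\eta>0$, $\sup_{\mathcal M_n}P\{D_n\ge(1-\eta)\log n\}\to1$.*

*(ii) There is a constant $C$ for which the full QMLE satisfies $\sup_{\mathcal M_n}P(D_n>C\log n)\to0$.*

The inconsistency in Theorem 3(ii) is not an artefact of the symmetric search or of the known parameters. The full QMLE can report a buffer zone when there is none.

**Theorem 5.** *Suppose that Assumption 1 holds in Design A with $q=0$, so that the true thresholds are $r_L=r_U=0$. For every finite $\kappa$ there is $\eta>0$ such that the full QMLE with $p=1$ and $b=r(\bar q)$ satisfies $P(\hat r_U-\hat r_L>\eta)\to1$.*

### 3.3 Model selection

The likelihood ratio statistic for $\delta=0$ in (2.4) is $T_n=\max_{q\le\bar q}X(f(q))^2/\|w\|^2$. Let $T_n^0$ be the same statistic with the search taken over single thresholds $r_L=r_U\in[-b,b]$. Each search has one threshold parameter.

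**Theorem 6.** *In either design, under $P_*$, we have $T_n/\log N\xrightarrow{p}2\bar q$ and $T_n^0=O_p(1)$.*

Suppose that a second regime is selected when the statistic exceeds a deterministic penalty $c_n$. Without a buffer, any $c_n\to\infty$ makes the probability of false selection vanish. With a buffer, it vanishes for every $\beta<1/2$ if and only if $\liminf c_n/\log n\ge\bar q$. A penalty of BIC order is therefore necessary in these families. This statement does not concern data-dependent critical values, such as the bootstrap of Zhu et al. (2014).

## 4 Appendix

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$ or $q$. Fix $0<\gamma<\min(\beta,1-2\beta)$, which may be taken arbitrarily small, and put $L=\lceil N^2n^{\gamma/2}\rceil$. A quantity is *negligible* if it is $O(\exp(-n^c))$.

Suppose that two conditionally Gaussian processes have the same initial law and variance function, and that their standardized conditional means differ by $d_t$. The chain rule and Pinsker's inequality give

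$$
\mathrm{KL}=\tfrac12\sum_tEd_t^2,\qquad \mathrm{TV}\le(\mathrm{KL}/2)^{1/2}. \tag{4.1}
$$

### 4.1 Proof of Theorem 1

As in Ling (2007), the reference process has the law of

$$
y_t=A_ty_{t-1}+B_t,
$$

with independent $A_t\sim N(\phi,\alpha)$ and $B_t\sim N(0,\omega)$. Model (2.4) adds $\pm\delta/N$ to $B_t$ in Design A, and $\pm\delta\sqrt\alpha$ to $A_t$ in Design B.

Put $s=1$ in Design A and $s=1/(2N)$ in Design B. Then $E|A_t|^s\le1-cN^{-2}$. In Design B this holds because $v\mapsto E|A_t|^v$ equals one at $0$ and $1/N$, and has second derivative at least $c$ between them. Moreover, for bounded $x$,

$$
\frac{d}{dx}E|x+\sqrt\alpha\,\varepsilon|^s=\alpha^{-1/2}E\{(|x+\sqrt\alpha\,\varepsilon|^s-1)\varepsilon\}=O(1/N).
$$

Since $\delta=o(1/N)$, subadditivity of $|\cdot|^s$ gives, for both (2.3) and (2.4),

$$
E(|y_t|^s\mid\text{past})\le(1-cN^{-2})|y_{t-1}|^s+2.
$$

From any bounded set of states, the transition density is bounded below on $(r(q),r(q)+1)\times\{0\}$. So the chain is irreducible and aperiodic, and bounded sets are small. The drift criterion (Meyn and Tweedie, 2009, Theorems 15.0.1 and 14.3.7) now gives geometric ergodicity and a stationary $s$th moment at most $CN^2$.

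Let $K$ be the kernel of (2.3). Given the $A_t$ and $y_0$, the variable $y_k$ is normal with mean $A_1\cdots A_ky_0$. Its variance is at least $\omega$ and does not depend on $y_0$. Using $\min(1,x)\le x^s$,

$$
\|K^k(x,\cdot)-K^k(x',\cdot)\|_{TV}\le N(1-cN^{-2})^k|x-x'|^s.
$$

Thus any law $\pi'$ with $s$th moment at most $CN^2$ satisfies

$$
\int\|K^k(x,\cdot)-\pi\|_{TV}\,\pi'(dx)\le CN^3e^{-ck/N^2}. \tag{4.2}
$$

For $\pi'=\pi$, this bounds the absolute regularity coefficients. In particular, observations spaced $\lceil N^2n^{\gamma/4}\rceil$ apart are independent up to a negligible error. Since $\bar q<1$,

$$
P_*(|y_1|\le b,\dots,|y_L|\le b)\ \text{ is negligible.} \tag{4.3}
$$

Let $\pi'$ now be the stationary marginal of (2.4). As $L\delta^2\to0$, (4.1) gives $\|\pi'-\pi'K^L\|_{TV}\to0$. Hence $\|\pi'-\pi\|_{TV}\to0$ by (4.2).

By (4.1) again, the law of $(y_0,\dots,y_L)$ is within $o(1)$ of its reference law, both under $P_q$ and under the stationary solution. By (4.3), this segment leaves the buffer with probability tending to one. When it does, it determines the regime, so the two conditional laws of the remaining sample coincide. ∎

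### 4.2 Preliminary results

Let $W_j$ be a random walk with $W_0=0$. Its step is $\xi=\varepsilon-b/N$ in Design A and $\xi=\log|A_t|$ in Design B. Put $\tau_u=\inf\{j:W_j>u\}$.

**Lemma 1.** *For $u\ge1$ and $k\ge1$, $E\min(\tau_u,k)\le Cu(N+k/N)$ and $P(\tau_u=\infty)\le Cu/N$.*

*Proof.* We may assume $u\le N$. Take $\vartheta=2b/N$ in Design A and $\vartheta=1/N$ in Design B. Then $V_j=e^{\vartheta W_j}$ is a martingale. Let $\zeta$ be the exit time of $W$ from $[-N,u]$.

Gaussian tails give $E(e^{\xi-x}\mid\xi>x)\le C$ for $x\ge0$. So the overshoot above $u$ has a bounded exponential moment, and $\Delta=(V_\zeta-1)_+$ satisfies $E\Delta+E\Delta^2\le Cu/N$. Optional stopping gives $E(1-V_\zeta)_+=E\Delta$. Therefore

$$
P(W_\zeta<-N)\le Cu/N,\qquad E(V_\zeta-1)^2\le Cu/N.
$$

Up to time $\zeta$, the increments of $V$ have conditional variance at least $cN^{-2}$. Hence $E\zeta\le CuN$. Both claims follow from $\min(\tau_u,k)\le\zeta+k1\{W_\zeta<-N\}$. ∎

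The next lemma is the key step. It identifies $1/N$ as the scale on which regimes become unrelated.

Consider the two-sided stationary reference process. Let $\sigma(q)$ be the last time $t\le0$ with $|y_t|>r(q)$. Then $S(q)=-\operatorname{sign}y_{\sigma(q)}$ is the regime at time one, computed from the infinite past. Put $U=\pi[-|y_0|,|y_0|]$, which is uniform on $[0,1]$.

**Lemma 2.** *Uniformly over $0\le q<q'\le\bar q$:*

*(a) if $q'-q\le n^{-\gamma}/N$, then $P\{S(q)\ne S(q')\}=O(n^{-c})$;*

*(b) if $q'-q\ge n^\gamma/N$, then $E[S(q)S(q')1\{U\in I\}]=O(n^{-c})$ for every interval $I\subset[0,q']$;*

*(c) $E(1-w_t^2)=O(n^{-c})$.*

*Proof.* Write $r=r(q)$ and $r'=r(q')$.

*Part (a).* The regimes can differ only if $|y_{\sigma(q)}|\le r'$. Let $T=\inf\{j\ge1:|y_j|>r\}$. Summing over the values of $\sigma(q)$ and using (4.3), the probability in (a) is at most

$$
(q'-q)\sup_{r<|y|\le b}E_y\min(T,L)
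$$

plus a negligible term.

In Design A, put $x_j=(-1)^jy_j\operatorname{sign}y_0$. This is a Gaussian autoregression with coefficient $|\phi|\ge1-N^{-2}$. For $j\le T$ we have $|x_{j-1}|\le b$, so $x_j\ge x_0+W_j/N$ for a copy of $W$. Thus $T\le\tau_1$.

In Design B, take $u=\log n$ and condition on the $A_t$. If $\tau_u<\infty$, then $y_{\tau_u}$ is normal with a mean of modulus greater than $nr$. It therefore lies in $[-r,r]$ with probability at most $C/n$. Thus $E_y\min(T,L)\le E\min(\tau_u,L)+CL/n$.

In both designs, Lemma 1 bounds the supremum by $CNn^{\gamma/2}\log n$. This proves (a).

For (b), put $H=n^\gamma$, $q''=q'-H/N\ge q$ and $r''=r(q'')$. At a cost of $H/N$ we may assume $I\subset[0,q'']$ and $q''>0$.

*Part (b), Design A.* Here $r'-r''\ge H/N$. By reversibility, $z_j=y_{-j}$ is a chain with kernel $K$. The times $T=-\sigma(q)$ and $T'=-\sigma(q')$ are its exit times from $[-r,r]$ and $[-r',r']$. The function $v(z)=E_z\operatorname{sign}z_{T'}$ is odd.

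Let $|z|\le r''+H/(2N)$ and $k=\lceil H^{1/2}\rceil$. Each step increases $|z_j|$ by at most the modulus of its innovation, whose mean is less than $1/N$. Markov's inequality gives $P_z(T'\le k+1)\le CH^{-1/2}$. Hence $v(z)$ is within $CH^{-1/2}$ of both

$$
K^kv(z)\qquad\text{and}\qquad K^{k+1}v(z)=-K^{k+1}v(-z).
$$

The laws $K^k(z,\cdot)$ and $K^{k+1}(-z,\cdot)$ are normal. Their means differ by at most $bN^{-2}$, their standard deviations are at least $1/N$, and their variance ratio is at most $1+1/k$. So their total variation distance is at most $C(1/N+1/k)$. Adding the two approximations gives $|v(z)|\le CH^{-1/2}$.

The overshoot at a time $T\ge1$ has mean at most $C/N$. So the event $\{U\le q'',\ |z_T|>r''+H/(2N)\}$ has probability at most $C/H$. The strong Markov property at $T$ now proves (b). Part (c) is trivial in this design.

*Parts (b) and (c), Design B.* The variable $y_0$ has the law of $\varepsilon(\sum_{j\ge0}e^{2W_j})^{1/2}$, with $\varepsilon$ independent of $W$. The sum over $j\ge n$ exceeds one with negligible probability, because its moment of order $s/2$ is at most $\sum_{j\ge n}(1-cN^{-2})^j$. With $W^*=\sup_jW_j$, it follows that $|\log|y_0|-W^*|\le2\log n$ with probability $1-O(1/n)$.

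The strong Markov property and Lemma 1 give $P(x\le W^*\le x+u)\le P(W^*\le u)\le Cu/N$ for $u\ge1$. Consequently,

$$
P(|y_0|\le n)\le\frac{C\log n}N,\qquad \frac HN=P(r''<|y_0|\le r')\le C\,\frac{\log(r'/r'')+\log n}N.
$$

The first bound proves (c), since $1-w_1^2=(1+\alpha y_0^2)^{-1}$. The second gives $\log(r'/r'')\ge cH$.

With probability $1-O(1/n)$, we have $\sigma(q')>-n$ and $|y_t|\ge n^{-2}|y_{t-1}|$ for all $-n<t\le0$. When $U\le q''$, the modulus falls from above $r'$ at time $\sigma(q')$ to at most $r''$ at time $\min\{\sigma(q)+1,0\}$. On these events, therefore, $\sigma(q)-\sigma(q')\ge k$, where $k=\lfloor cH/\log n\rfloor$.

Put $B_t'=B_t\operatorname{sign}(A_ty_{t-1})$. By symmetry the pairs $(A_t,B_t')$ are i.i.d. with independent components, and

$$
y_t=\operatorname{sign}(A_t)\operatorname{sign}(y_{t-1})\,(|A_t||y_{t-1}|+B_t').
$$

Condition on $y_{-n}$ and on $(|A_t|,B_t')$ for $-n<t\le0$. This fixes every $|y_t|$ in that window. The signs of the $A_t$ remain independent, with means $\tanh(\phi|A_t|/\alpha)$. So the conditional mean of $S(q)S(q')$ has modulus

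$$
\prod_{\sigma(q')<t\le\sigma(q)}\big|\tanh(\phi|A_t|/\alpha)\big|.
$$

The factors come from an i.i.d. sequence in $[0,1]$ with mean at most $1-c$. Bound the product by the sum of the products over all runs of length $k$ in the window. This sum has mean at most $n(1-c)^k$, which is negligible. ∎

**Reduction to a grid.** Let $G\subset[0,\bar q]$ contain the endpoints, the multiples of $1/n$, and all $q$ with $r(q)=n^{-4}(1+n^{-4})^j$ for an integer $j\ge0$. We add finitely many specified points, such as $q_n$, when needed. The moment bound in Section 4.1 gives $\log b\le CN\log n$, so $G$ has polynomial size.

Under $P_q$, the conditional probability that $|y_t|$ falls in a given cell of the grid $r(G)$ is at most $CNn^{-4}$. So, with probability tending to one, no cell contains two observations. Then every $q$ gives the same sequences $f,g,m$ as one of its two neighbours in $G$. We may therefore take all maxima over $G$, which moves the estimators by at most $1/n$.

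**Change of measure.** For a predictable sequence $a$ with $|a_t|\le\log n$, let $P^a$ be the law under which $y_0\sim\pi$ and

$$
(y_t-\phi y_{t-1})/\sqrt{h_t}=n^{-1/2}a_t+\varepsilon_t.
$$

Thus $P_q=P^{\lambda f(q)}$ and $Q_q=P^{\lambda m(q)}$. The density $dP^a/dP_*=\exp\{X(a)-\|a\|^2/2\}$ has second moment at most $\exp(\log^2n)$. By the Cauchy–Schwarz inequality, events negligible under $P_*$ are uniformly negligible under all these laws.

**Lemma 3.** *There is an event $\mathcal E$, whose complement is uniformly negligible under the laws $P^a$, on which the following hold for all $q,q'\in G$ up to errors $O(n^{-c})$:*

$$
\langle m(q),m(q')\rangle=1-\max(q,q'),\qquad \|g(q)\|^2=q,\qquad \langle g(q),m(q')\rangle=0,
$$

$$
\langle g(q),g(q')\rangle=0\ \text{ if }|q-q'|\ge n^\gamma/N,\qquad \|g(q)-g(q')\|^2=0\ \text{ if }|q-q'|\le n^{-\gamma}/N.
$$

*Also, on $\mathcal E$, the empirical distribution function of $y_0,\dots,y_{n-1}$ is uniformly within $O(n^{-c})$ of that of $\pi$.*

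*Proof.* Lemma 2 gives these identities for the stationary expectations. For the third, note that $S(q')=S(0)$ outside the buffer of mass $q'$, and apply Lemma 2(b) to the pair $(0,q)$. The case $q<n^\gamma/N$ is trivial.

Work under $P_*$. By (4.3), outside a negligible event, each summand with $t>L$ equals a bounded function of $(y_{t-L},\dots,y_{t-1})$. Split these times into residue classes modulo $2L$. By (4.2), the windows in each class are independent up to a negligible error. By Hoeffding's inequality, each class average is within $(L/n)^{1/4}$ of its mean, except with negligible probability. The first $L$ summands contribute $O(L/n)$.

A union bound over the classes and over $G^2$ proves the identities. For the distribution function, apply the same argument at $n$ equally spaced quantiles and use monotonicity. ∎

From now on, $Z(a)=n^{-1/2}\sum_ta_t\varepsilon_t$, where the $\varepsilon_t$ are the innovations of the stated base law.

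**Lemma 4.** *Let $J\subset G$ consist of $M\ge n^c$ points at mutual distances at least $n^\gamma/N$. Suppose that $\nu\ge0$, that $\nu$ and $|a_t|$ are $O(\sqrt{\log n})$, and that*

$$
\nu^2\max J\le2(1-2\eta)\log M
$$

*for a fixed $\eta>0$. Put $\tilde P_q=P^{a+\nu g(q)}$. Then:*

*(a) $\|M^{-1}\sum_{q\in J}\tilde P_q-P^a\|_{TV}\to0$;*

*(b) $M^{-1}\sum_{q\in J}\tilde P_q(q\in\mathcal L)\to0$ for every data-dependent list $\mathcal L\subset J$ of bounded size.*

*Proof.* With base law $P^a$, the density of $\tilde P_q$ is $\Lambda_q=\exp\{\nu Z(g(q))-\nu^2\|g(q)\|^2/2\}$. Under $\tilde P_q$, the variable $Z(g(q))-\nu\|g(q)\|^2$ has mean zero and variance at most one. Hence the events $F_q=\mathcal E\cap\{\Lambda_q\le M^{1-\eta}\}$ satisfy $\tilde P_q(F_q)\to1$ uniformly.

Let $\Lambda^\circ=M^{-1}\sum_q\Lambda_q1_{F_q}$. Under $P^a$, we have $E\Lambda^\circ\to1$. For $q\ne q'$, the product $\Lambda_q\Lambda_{q'}$ is a probability density multiplied by $\exp\{\nu^2\langle g(q),g(q')\rangle\}$. Lemma 3 gives

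$$
E(\Lambda^\circ)^2\le M^{-\eta}+\exp(C\nu^2n^{-c})\to1.
$$

So $\Lambda^\circ\to1$ in $L^2$. The discarded part of the mixture has mass $o(1)$, which proves (a). For (b), use

$$
M^{-1}\sum_q\tilde P_q(\{q\in\mathcal L\}\cap F_q)\le M^{-\eta}E|\mathcal L|.\qquad∎
$$

**Lemma 5.** *Under Assumption 1, with base law $P_{q_n}$:*

*(a) for $h\ge(\log n)^{-2}$,*

$$
E\Big[1_{\mathcal E}\max_{|q-q_n|\le h}|Z(m(q))-Z(m(q_n))|\Big]\le C\sqrt h,
$$

*and both $\max_q|Z(m(q))|$ and $\max_{|r|\le b}|Z(w_t1\{y_{t-1}\le r\})|$ are $O_p(1)$;*

*(b) for fixed $0\le u<v\le\bar q$, the maxima of $Z(g(q))$ and of $|Z(g(q))|$ over $[u,v]$ both equal $\{1+o_p(1)\}\sqrt{2v\log N}$;*

*(c) with probability tending to one, $|Z(g(q))|\le3\sqrt{\gamma\log n}$ whenever $|q-q_n|\le n^\gamma/N$.*

*Proof.* For predictable $a$, the exponential martingale gives

$$
P\{|Z(a)|>x,\ \|a\|^2\le v\}\le2e^{-x^2/(2v)}. \tag{4.4}
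$$

So if $k$ such sequences have $\|a\|^2\le v$ on $\mathcal E$, then $E[1_{\mathcal E}\max|Z(a)|]\le C\sqrt{v\log2k}$.

On $\mathcal E$, we have $\|m(q)-m(q')\|^2\le|q-q'|+Cn^{-c}$ for all $q,q'$. Chain along dyadic subdivisions of the interval in (a), stopping at mesh $n^{-c}$. Level $j$ contributes at most $C\sqrt{(j+1)h2^{-j}}$. The last links, to points of $G$, contribute at most $C\sqrt{n^{-c}\log n}$. Summing proves the first claim, and $h=1$ gives the second. The same argument applies to the nested sets $\{y\le r\}$, indexed by their $\pi$-measure.

For the upper bound in (b), take a net of $O(Nn^\gamma)$ points of $G\cap[u,v]$ with spacing at most $n^{-\gamma}/N$. By Lemma 3 and (4.4), passing to the net changes the maximum by $o_p(1)$. With probability tending to one, the maximum on the net is at most $\{2v(\log N+2\gamma\log n)\}^{1/2}$. Since $\gamma$ is arbitrary, the upper bound follows. Part (c) follows in the same way from a net of $O(n^{2\gamma})$ points.

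For the lower bound in (b), apply Lemma 4 with $a=\lambda f(q_n)$, $J\subset[v-\eta,v]$, $M\asymp Nn^{-\gamma}$ and $\nu^2v=2(1-2\eta)\log M$. Uniformly under the laws $\tilde P_q$,

$$
\max_{q'\in J}Z(g(q'))\ge Z(g(q))\ge\nu(v-\eta)-O_p(1).
$$

By Lemma 4(a), the maximum obeys the same bound under the base law. Let $\gamma$ and $\eta$ tend to zero. ∎

### 4.3 Proof of Theorem 2

Choose $J\subset G\cap[q_0,q_0+\lambda^{-3}]$ with spacing at least $n^\gamma/N$ and size $M\asymp Nn^{-\gamma}\lambda^{-3}$. Then $\log M\sim(1-\gamma/\beta)\log N$. Since $\kappa q_0<2$, Lemma 4 applies with $a=\lambda m(q_0)$ and $\nu=\lambda$ once $\gamma$ is small.

By (4.1) and Lemma 3, uniformly in $q\in J$,

$$
\mathrm{KL}(P_q,\tilde P_q)=\tfrac12\lambda^2E\|m(q)-m(q_0)\|^2\to0.
$$

So both conclusions of Lemma 4 hold with $P_q$ in place of $\tilde P_q$. This proves (i).

Repeat the construction at $q_1=q_0+\lambda^{-2}$. We have $\mathrm{KL}(Q_{q_0},Q_{q_1})\to1/2$, so the two mixtures are at total variation distance at most $1/2+o(1)$. Their parameter supports are more than $2\lambda^{-2}/3$ apart. Choosing the support nearer to $\tilde q$ gives a test that can err only if $|\tilde q-q|\ge\lambda^{-2}/3$. Its two error probabilities sum to at least $1/2-o(1)$, which proves (ii).

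For (iii), let $x$ be any data-dependent sequence and fix $\eta>0$. On $\mathcal E$, at most $2\eta^{-2}$ points of $J$ satisfy $|\langle x,g(q)\rangle|>\eta\|x\|$. Indeed, $k=\lfloor2\eta^{-2}\rfloor+1$ such points would give

$$
k\eta<\Big\|\sum\pm g(q)\Big\|\le\sqrt{k+o(1)}
$$

for suitable signs, which is impossible. Lemma 4(b) therefore yields

$$
M^{-1}\sum_{q\in J}P_q\{|\langle x,g(q)\rangle|>\eta\|x\|\}\to0. \tag{4.5}
$$

Take $x_t=w_t(2\tilde R_t-1)$, where $\tilde R_t$ is the estimated regime. On $\mathcal E$ we have $\|w\|^2=\|m(0)\|^2=1-o(1)$, so $\langle x,g(q)\rangle=q_0(2F-1)+o(1)$. Since $\eta$ is arbitrary, (iii) follows. ∎

### 4.4 Proof of Theorem 3

By Lemma 5(a), uniformly in $q$,

$$
X(f(q))=\lambda\langle f(q),f(q_n)\rangle+Z(g(q))+O_p(1). \tag{4.6}
$$

Call $q$ *near* if $|q-q_n|<n^\gamma/N$, and *far* otherwise. For far $q$, the inner product in (4.6) is $1-\max(q,q_n)+O(n^{-c})$. Define

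$$
\Gamma(q)=\sqrt\kappa\,\{1-\max(q,q_0)\}+\sqrt{2q}.
$$

Apply Lemma 5(b) on each cell of a fine fixed partition of $[0,\bar q]$. This gives $|X(f(q))|/\sqrt{\log N}\le\Gamma(q)+o_p(1)$ uniformly over far $q$. It also shows that, on any fixed nondegenerate closed interval avoiding $q_0$, the maximum of $|X(f(q))|/\sqrt{\log N}$ converges to that of $\Gamma$.

The function $\Gamma$ is strictly concave. Its maximizer is $q^*$, and

$$
\Gamma(q^*)-\sqrt\kappa=\sqrt{2q^*}-q^*\sqrt\kappa. \tag{4.7}
$$

For near $q$, Lemma 5(c) gives $|X(f(q))|\le\lambda+3\sqrt{\gamma\log n}+O_p(1)$. At the true value, $X(f(q_n))=\lambda+O_p(1)$.

*(i)* If $\kappa q_0>2$, then $q^*=q_0$ and (4.7) is negative. So $\hat q$ is near with probability tending to one, which gives the rate. Comparing $\hat q$ with $q_n$ in (4.6) gives

$$
\lambda|\langle f(\hat q),f(q_n)\rangle|\ge\lambda-3\sqrt{\gamma\log n}-O_p(1).
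$$

As $\gamma$ is arbitrary, the modulus of the inner product tends to one. The two regime sequences agree when $|y_{t-1}|>b$, so the inner product is at least $1-2\bar q-o_p(1)$. It therefore tends to $+1$, which is the claim about classification.

Finally, if $|q-q'|\le n^{-\gamma}/N$, then Lemma 3 and (4.1) give $\mathrm{KL}(P_q,P_{q'})=O(\lambda^2n^{-c})\to0$.

*(ii)* If $\kappa q_0<2$, then $q^*>0$ and $\kappa q^*<2$, so (4.7) is positive. Choose $\gamma$ so that $3\sqrt{\gamma/\beta}$ is smaller than (4.7). The maximizer is then far with probability tending to one. Hence $\hat q\to q^*$ and $|X(f(\hat q))|/\sqrt{\log N}\to\Gamma(q^*)$ in probability. Since $\|w\|^2\to1$, both claims follow.

*(iii)* On $\mathcal E$,

$$
X(m(q))=\lambda\{1-\max(q,q_n)\}+Z(m(q))+O(\lambda n^{-c}).
$$

With probability tending to one, this is positive for all $q$. Also,

$$
\frac{1-\max(q,q_n)}{\sqrt{1-q}}\le\sqrt{1-q_n}-c|q-q_n|.
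$$

Let $h=2^j\lambda^{-2}\le2$, with $j\ge1$. If $h/2<|\check q-q_n|\le h$, then $Z(m(q))/\sqrt{1-q}$ exceeds its value at $q_n$ by at least $c\lambda h$ somewhere within distance $h$. By Lemma 5(a) and Markov's inequality, the probability that this happens on $\mathcal E$ is at most $C\sqrt h/(\lambda h)=C2^{-j/2}$. Summing over large $j$ proves (iii). ∎

### 4.5 Proof of Theorem 4

*(i)* Use Design A, with $\bar q$ determined by $r(\bar q)=b$. Take $0<q_0<\bar q$, $0<\kappa q_0<2$, and $J$ as in Section 4.3. The stationary models belong to $\mathcal M_n$, and Theorem 1 lets us work with $P_q$. For $p>1$, apply the argument with sample size $n+p-1$. Omitting $p-1$ terms changes the bound below by $o(1)$.

Let $\tilde a_t$ be $\sqrt n(\tilde\mu_t-\phi y_{t-1})/\sqrt{h_t}$, truncated to $[-\lambda,\lambda]$. Its target is $\lambda f_t(q)=\pm\lambda$, so truncation cannot increase the error.

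If $\tilde h_t/h_t\le1+\sqrt\delta$, the first part of the $t$th term of $D_n$ is at least $\{1-o(1)\}(\tilde a_t-\lambda f_t(q))^2/n$. Otherwise the second part is at least $c\delta\ge4\delta^2$, which gives the same bound. Hence

$$
D_n\ge\{1-o(1)\}\|\tilde a-\lambda f(q)\|^2.
$$

Put $x=\tilde a-\lambda m(q_0)$. On $\mathcal E$, we have $\|\tilde a-\lambda f(q)\|=\|x-\lambda g(q)\|+o(1)$ for $q\in J$. By (4.5), with average probability tending to one,

$$
\|x-\lambda g(q)\|^2\ge\|x\|^2-2\lambda\eta\|x\|+\lambda^2\|g(q)\|^2\ge\lambda^2\{q_0-\eta^2-o(1)\}.
$$

Now $\lambda^2q_0\sim\kappa q_0\beta\log n$. Take $\eta$ small, $\kappa q_0$ close to 2 and $\beta$ close to $1/2$.

*(ii)* All conditional densities are at most $\sqrt n$. So, with probability tending to one uniformly over $\mathcal M_n$, the observations are more than $n^{-4}$ apart and are bounded by $n$ in modulus.

Take a grid in $\Theta_n$ of mesh $n^{-8}$ and size at most $n^C$. On the event just described, every pair of thresholds gives the same regime sequence as some pair on the grid. For a fixed regime sequence, the derivatives of the log-likelihood and of $D_n$ with respect to the coefficients are $O(n^7)$.

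Let $\ell(\theta)$ be the log-likelihood ratio against the truth. Since $\ell(\hat\theta)\ge0$, some grid point has $\ell(\theta)\ge-1$ and $D_n(\theta)\ge D_n(\hat\theta)-1$. For each fixed $\theta$, successive conditioning and the affinity interpretation of $D_n$ give

$$
E\exp\{\ell(\theta)/2+D_n(\theta)/8\}=1.
$$

Markov's inequality and a union bound over the grid complete the proof. ∎

### 4.6 Proof of Theorem 5

All bounds in this proof hold with probability tending to one, and the constants $C$ do not depend on $\eta$. Comparing $\hat\theta$ with the maximizer in (2.4), Section 4.4 gives

$$
\ell(\hat\theta)\ge\tfrac12\{\Gamma(q^*)^2-\kappa+o_p(1)\}\log N\ge c_0\log n \tag{4.8}
$$

for some $c_0>0$. We show that a narrow buffer cannot achieve this.

Write the fitted mean and variance in regime $k$, at $y_{t-1}=y$, as

$$
\phi y+(u_{k1}+u_{k2}y)/N\qquad\text{and}\qquad(1+u_{k3}+u_{k4}y^2)/N^2.
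$$

Put $\rho=\sqrt{(\log n)/n}$. Each of the four intervals $\pm[b+1,b+2]$ and $\pm[b+3,b+4]$ contains at least $cn$ values $y_{t-1}$, and the fitted regime is correct there. By Theorems 1 and 4(ii), each interval contains a value whose term in $D_n$ is at most $C\rho^2$. At that value, $|u_{k1}+u_{k2}y|+|u_{k3}+u_{k4}y^2|\le C\rho$. There are two separated values for each regime, so all $|u_{kj}|\le C\rho$.

Let $a$ be the standardized error in the mean at time $t$, and $v$ the relative error in the variance. With $\varepsilon=\varepsilon_t$, the corresponding term of $\ell$ is

$$
a\varepsilon+\frac v2(\varepsilon^2-1)-av\varepsilon-\frac{v^2}2(\varepsilon^2-1)-\frac{a^2}2-\frac{v^2}4+O\{(|a|+|v|)^3(1+\varepsilon^2)\}. \tag{4.9}
$$

Since $\max_t|y_t|\le\log n$, the remainders sum to $o_p(1)$.

Suppose that $\hat r_U-\hat r_L\le\eta\le1$. Let $\theta^\circ$ have the same coefficients as $\hat\theta$ and the single threshold $r^\circ=\eta\lfloor\hat r_L/\eta\rfloor$. This threshold has finitely many possible values. At $\theta^\circ$, the first four terms of (4.9) sum to a combination of finitely many fixed martingales of size $O_p(\sqrt n)$, with coefficients $O(\rho)$. The next two terms are nonpositive. Hence $\ell(\theta^\circ)\le O_p(\sqrt{\log n})$.

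The regimes $\hat R_t$ and $R_t^\circ$ differ only when $y_{t-1}\in(r^\circ,r^\circ+2\eta]$. There are at most $C\eta n$ such times, and the sum of $1+\varepsilon_t^2$ over them is also at most $C\eta n$. So the quadratic terms contribute at most $C\eta\log n$ to $\ell(\hat\theta)-\ell(\theta^\circ)$.

The linear terms are $O(\rho)$ times sums of the form

$$
\sum_t(\hat R_t-R_t^\circ)\,y_{t-1}^j\chi_t,\qquad 0\le j\le2,\quad \chi_t\in\{\varepsilon_t,\ \varepsilon_t^2-1\}.
$$

For bounded predictable $d_t$, the martingale Bernstein inequality gives

$$
P\Big(\Big|\sum_td_t\chi_t\Big|>x,\ \sum_td_t^2\le V\Big)\le2\exp\{-cx^2/(V+x)\}.
$$

A union bound over the threshold grid of Section 4.5 bounds all these sums by $C\sqrt{\eta n\log n}$. Therefore $\ell(\hat\theta)\le C\sqrt\eta\log n$. For small $\eta$ this contradicts (4.8). ∎

### 4.7 Proof of Theorem 6

Under $P_*$ we have $X=Z$, and $\|w\|^2\to1$ in probability. Lemma 5(a) and (b), with $\delta=0$, give

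$$
\max_q|X(f(q))|=\{1+o_p(1)\}\sqrt{2\bar q\log N}.
$$

This proves the limit of $T_n/\log N$. For a single threshold $r$, the regime sign is $2\cdot1\{y_{t-1}\le r\}-1$, so Lemma 5(a) gives $T_n^0=O_p(1)$. ∎
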